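\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem*{example}{Running Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cantor}{\mathcal{C}}
\DeclareMathOperator{\cvar}{CVaR}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Undecidability of CVaR and Percentile Optimization in Discounted
Markov Decision Processes through Random Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk-aware planning commonly evaluates a policy by the conditional
value-at-risk (CVaR) of its discounted return, or by the probability that the
return meets a threshold. In finite Markov decision processes both problems
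admit approximation schemes, but the existence of exact algorithms has remained
open. We prove that there are none. For every fixed rational discount factor
and risk level in $(0,1)$, it is undecidable whether a given CVaR can be
attained, and also whether it can be exceeded. Whether some policy meets a
threshold with probability above $1/2$ is decidable if and only if the rational
discount factor is the reciprocal of an integer. In all the undecidable cases,
no algorithm can even select an optimal first action. The proofs use a device resembling the
probabilistic time discounting of reach-avoid reinforcement learning, in which
an episode may end at any step and is then scored by its current constraint
margin. Applied to the reward still needed to meet the threshold, this device
makes it optimal for a fully informed controller to ignore its observations and
spell out the digits of a single number. Undecidable problems about blind
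control then become fully observable planning problems.
\end{abstract}

\section{Introduction}

An autonomous system that performs well on average can still be unacceptable
because of its worst outcomes. Planning and reinforcement learning methods for
high-stakes settings therefore often optimize a feature of the return
distribution other than its mean~\cite{majumdar}. Two standard choices are the
\emph{percentile} criterion, which is the probability that the discounted
return meets a threshold, and the \emph{conditional value-at-risk} (CVaR),
which is the mean of a given fraction of the worst returns. For the expected
return, a finite Markov decision process (MDP) is solved exactly by a linear
program~\cite{puterman}. It is natural to ask whether these two criteria can be
optimized exactly as well, at any computational cost.

Their dynamic programming theory is well developed. Optimality equations for
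the percentile criterion go back to White~\cite{white} and Wu and
Lin~\cite{wulin}, and B\"auerle and Ott~\cite{bauerle} treated CVaR. All of
them add to the state a real variable that records how much reward is still
needed. An alternative for CVaR adds the risk level instead~\cite{chow},
although it can yield suboptimal policies~\cite{hau}. In either case the
extended state space is infinite, and the resulting algorithms are approximate.

The exact problem has received attention in formal verification. Br\'azdil et
al.~\cite{brazdil} and Randour, Raskin and Sankur~\cite{randour} solve
discounted percentile problems up to a tolerance. The latter leave exact
percentile queries open and relate them to the unresolved target discounted-sum
problem~\cite{boker}. Without discounting, exact algorithms exist for
nonnegative accumulated costs~\cite{haase,meggendorfer} and for reachability
and mean-payoff objectives~\cite{kretinsky}. With undiscounted weights of both
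signs, Piribauer and Baier~\cite{piribauer} show that threshold problems for
quantiles and CVaR are at least as hard as the Positivity problem for linear
recurrences. Undecidability is known for richer models, including partially
observable~\cite{madani} and recursive~\cite{etessami} MDPs. To our knowledge,
it has not been shown for either criterion in finite, fully observable,
discounted MDPs.

Our approach has a parallel in safe reinforcement learning. Hsu, Rubies-Royo, Tomlin
and Fisac~\cite{hsu}, extending the safety formulation of~\cite{fisac},
discount a reach-avoid problem by letting the episode end at random and scoring
it by the constraint margins at that instant. They do so to obtain a
contraction, and hence a convergent learning algorithm. A similar mechanism has
another use: it allows a criterion that is evaluated only once, at the end of
an episode, to enforce a constraint at every step.

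\emph{Contribution.} We use this mechanism to prove that exact CVaR
optimization is undecidable for every rational discount factor and risk level
(Theorem~\ref{thm:cvar}). We also determine the rational discount factors for
which exact percentile optimization is possible (Theorem~\ref{thm:percentile}),
and we show that optimal actions cannot be computed in the undecidable cases
(Corollary~\ref{cor:action}). The closest earlier argument is that of Etessami
and Yannakakis~\cite{etessami}, who keep the input word of a probabilistic
automaton on the call stack of a recursive MDP. A finite MDP has no stack. We
keep the word in the digits of the reward still needed, and use random
termination to make the controller read it faithfully.

\section{Background}

\subsection{Risk Criteria for Discounted Returns}
\label{sec:model}

An MDP has finitely many states, an initial state, and finitely many actions at
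each state. Each action specifies a finitely supported distribution over pairs
$(r,s')$ of a reward and a next state. All probabilities and rewards are
rational. A policy $\pi$ may be randomized and may depend on the whole history.
For a rational discount factor $\gamma\in(0,1)$, the return is
$G=\sum_{k\ge0}\gamma^k r_k$. To \emph{terminate with reward $r$} means to
receive $r$ and move to an absorbing state with zero rewards.

The percentile criterion is $\Prob^\pi(G\ge t)$ for a given rational $t$. For a
risk level $\alpha\in(0,1)$, the mean of the lowest $\alpha$-fraction of
returns is~\cite{rockafellar}
\begin{equation}\label{eq:cvar}
 \cvar_\alpha^\pi(G)=\sup_{z\in\R}
 \Big\{z-\frac1\alpha\,\E^\pi(z-G)^+\Big\}.
\end{equation}
Both criteria are to be maximized.

An MDP with discount factor $\gamma^L$ can be simulated with discount factor
$\gamma$ by inserting $L-1$ forced zero-reward steps after each transition.
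This \emph{padding} preserves the achievable return distributions, so our
constructions may assume that $\gamma$ is small. Random rewards are only a
convenience: storing each reward in the next state and paying it one step later
makes rewards a function of the state and multiplies $G$ by $\gamma$.

\subsection{Dynamic Programming over the Residual Threshold}
\label{sec:residual}

For a state $s$ and $x\in\R$, define
\[
 V(s,x)=\sup_\pi\Prob^\pi_s(G\ge x),\quad
 W(s,x)=\inf_\pi\E^\pi_s(x-G)^+ .
\]
Conditioning on the first transition gives the standard
equations~\cite{white,wulin,bauerle}
\begin{align}
 V(s,x)&=\max_{\text{actions}}\ \E\,V\big(s',(x-r)/\gamma\big),
 \label{eq:V}\\
 W(s,x)&=\min_{\text{actions}}\ \gamma\,\E\,W\big(s',(x-r)/\gamma\big).
 \label{eq:W}
\end{align}
Terminating with reward $r$ contributes $\mathbf 1\{r\ge x\}$ to \eqref{eq:V}
and $(x-r)^+$ to \eqref{eq:W}. We call $x$ the \emph{residual}.

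The update $x\mapsto(x-r)/\gamma$ shifts an expansion in base $1/\gamma$, a
connection developed in~\cite{boker}. Let $\Sigma$ be an alphabet with $m\ge2$
letters, and suppose that $\gamma<1/m$. Take equally spaced points
$(c_j)_{j\in\Sigma}$ running from $-(1-\gamma)$ to $1-\gamma$, and put
\[
 I_j=[c_j-\gamma,\,c_j+\gamma],\qquad T_jx=(x-c_j)/\gamma .
\]
The intervals $I_j\subset[-1,1]$ are separated by gaps of length
$\rho=2(1-m\gamma)/(m-1)\in(0,2)$, and $T_j$ maps $I_j$ onto $[-1,1]$. An
infinite word $w=w_1w_2\cdots$ is encoded by
\[
 z(w)=\sum_{k\ge0}\gamma^k c_{w_{k+1}} .
\]
Then $z(w)\in I_{w_1}$ and $T_{w_1}z(w)=z(w_2w_3\cdots)$. The map $z$ is
injective, and its image is a Cantor set $\Cantor\subset[-1,1]$ containing
$\pm1$.

\begin{example}[Two letters]
Let $\gamma=2/5$ and $\Sigma=\{-1,+1\}$, so that $c_{\pm1}=\pm3/5$ and
$I_{\pm1}=\pm[1/5,1]$. The residual $1/3$ lies in $I_{+1}$. After reward $3/5$
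it becomes $-2/3\in I_{-1}$. After reward $-3/5$ it becomes $-1/6$, which lies
in the central gap. Thus $1/3$ stores the finite word $(+1,-1)$.
\end{example}

\subsection{Probabilistic Automata and Blind Control}
\label{sec:blind}

Consider a finite set $Q$, a start state $q_0$, and rational stochastic
matrices $(P_j)_{j\in\Sigma}$. A word $w$ drives a Markov chain $(Y_k)$ whose
$k$-th transition has matrix $P_{w_k}$. A \emph{probabilistic automaton} adds
rational acceptance probabilities $f:Q\to[0,1]$. For a finite word $w$, let
$\acc_q(w)=\E[f(Y_{|w|})\mid Y_0=q]$. We call the automaton \emph{nonempty} if
$\acc_{q_0}(w)>1/2$ for some $w$. We use two published undecidability results.

\begin{fact}[\cite{paz,blondel}]\label{fact:pfa}
From a Turing machine one can compute a two-letter probabilistic automaton that
is nonempty if and only if the machine halts on the empty input.
\end{fact}

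This is usually stated with an initial distribution and a rational cutpoint
$\lambda\in[0,1]$. A fresh start state with averaged transitions and acceptance
probability replaces the initial distribution, and replacing $f$ by
$(f+1-\lambda)/2$ moves the cutpoint to $1/2$.

\begin{fact}[Infinite Post correspondence problem~\cite{ruohonen,finkel}]
\label{fact:pcp}
Given $m\ge2$ pairs $(u_j,v_j)$ of nonempty words over $\{1,2\}$, it is
undecidable whether some infinite index sequence $w$ satisfies
$u_{w_1}u_{w_2}\cdots=v_{w_1}v_{w_2}\cdots$.
\end{fact}

A \emph{blind problem} has rational costs $\ell:Q\times\Sigma\to\mathbb Q$ in
place of $f$, and a discount factor $\mu\in(0,1)$. The controller selects an
infinite word in advance and pays
\[
 J_q(w)=\sum_{k\ge0}\mu^k\,\E[\ell(Y_k,w_{k+1})\mid Y_0=q].
\]
The minimum $J^*=\min_w J_{q_0}(w)$ exists by compactness.

\section{Enforcing Blind Control through Random Termination}

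We want to run an automaton inside an MDP, with the controller supplying the
letters. The difficulty is that the controller sees the automaton's state and
could adapt the letters to it. This section removes the benefit of doing so.
All proofs are in the Appendix.

\subsection{Random Termination as a Constraint Check}

For a target margin $l$, a safety margin $g$ and a continuation probability
$\kappa$, the reach-avoid equation of~\cite{hsu} is
\[
 v=(1-\kappa)\max\{l,g\}+\kappa\max\big\{g,\min\{l,v_+\}\big\},
\]
where $v_+$ is the best successor value. The first term checks the present
margins, and the entire future enters with weight at most $\kappa$.

Our construction has a similar split. Letter $j$ pays $c_j$ if the episode continues, and its
constraint is $x\in I_j$, with margin
\[
 g_j(x)=\dist(x,I_j).
\]
A controller that always obeys this constraint spells out the word stored in
its initial residual, whatever the automaton does. The transitions of the MDP
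cannot depend on $x$, since $x$ is not part of the state. However, the
\emph{value} of a random terminal reward does depend on $x$, and we can design
it to charge for a violation. Whereas~\cite{hsu} lets $\kappa$ approach $1$, we
keep $\kappa$ small enough that this charge offsets any later gain.

\subsection{CVaR Optimization Contains Blind Control}
\label{sec:cvar}

Fix a rational $\alpha\in(0,1)$ and let $\delta=\min\{\alpha,1-\alpha\}/4$.
Take a blind problem over $m$ letters with $\gamma<1/m$ and $\mu=\gamma/2$.
Multiply its costs by a positive rational so that
$\|\ell\|_\infty\le\delta\rho/8$; this preserves the sign of $J^*$. Define
\begin{align}
 h_{q,j}(x)&=\alpha(x+c_j)+4-2\gamma+2\ell(q,j)+2\delta g_j(x),\nonumber\\
 \bar h_{q,j}(x)&=\max\{0,\ h_{q,j}(x),\ x-1\}.\label{eq:hinge}
\end{align}
The function $h_{q,j}$ is convex and piecewise linear, and its slopes
$\alpha-2\delta$, $\alpha$, $\alpha+2\delta$ lie in $(0,1)$. Hence
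$\bar h_{q,j}$ is convex and piecewise linear, vanishes near $-\infty$, and has
slope $1$ near $+\infty$. Placing at each kink a mass equal to the jump in
slope gives a finitely supported rational probability distribution $\nu_{q,j}$
with
\[
 \E_{r\sim\nu_{q,j}}(x-r)^+=\bar h_{q,j}(x)\qquad(x\in\R).
\]
On $[-1,1]$ we have $h_{q,j}\ge-2+3-1/16>0$, so $\bar h_{q,j}=h_{q,j}$ there.

The MDP has the states $Q$ and an absorbing state, and starts at $q_0$. Its
actions at $q$ are the letters, and action $j$ has two outcomes:
\begin{itemize}
\item with probability $1/2$, terminate with a reward drawn from $\nu_{q,j}$;
\item with probability $1/2$, receive $c_j$ and move to $q'\sim P_j(q,\cdot)$.
\end{itemize}

\begin{proposition}[Exact Simulation]\label{prop:simulation}
In this MDP,
\[
 \sup_\pi\cvar^\pi_\alpha(G)=-\frac{2+J^*}{\alpha},
\]
and the supremum is attained by playing an optimal word of the blind problem.
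\end{proposition}

\begin{example}[Two letters]
Take $\alpha=1/2$, $j=+1$ and $\ell(q,j)=0$. Then $\nu_{q,j}$ is uniform on
$\{-71/5,\,1/5,\,1,\,17\}$. The two middle rewards are the endpoints of
$I_{+1}$ and produce the charge for leaving that interval. The outer two
contribute only an affine term on $[-1,1]$.
\end{example}

It remains to show that the sign of $J^*$ is undecidable for a prescribed
$\mu$. Part (a) below is essentially in~\cite{madani}. Part (b) combines the
classical numerical encoding of correspondence problems~\cite{paz,blondel} with
a conversion from signed to stochastic matrices in the manner
of~\cite{turakainen}.

\begin{proposition}[Sign of the Blind Value]\label{prop:blind}
Given a rational $\mu\in(0,1)$, the following can be computed.
\begin{enumerate}
\item[(a)] From a two-letter probabilistic automaton, a three-letter blind
problem with $J^*<0$ if the automaton is nonempty and $J^*=0$ otherwise.
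\item[(b)] From an instance of Fact~\ref{fact:pcp} with $m$ pairs, an
$m$-letter blind problem with $J^*=0$ if the instance has a solution and
$J^*>0$ otherwise.
\end{enumerate}
\end{proposition}

\subsection{Reading and Writing with a Fixed Threshold}
\label{sec:percentile}

For CVaR, the supremum over $z$ in \eqref{eq:cvar} selects the word. The
percentile criterion has a fixed threshold, so the MDP must write a word into
the residual before reading it.

Let $\gamma=a/b<1/2$ be in lowest terms with $a\ge2$. Let $\Sigma=\{-1,+1\}$
and $c_{\pm1}=\pm(1-\gamma)$. The endpoints of $I_{-1}$ and $I_{+1}$ are
\[
 (\theta_1,\theta_2,\theta_3,\theta_4)=(-1,\ 2\gamma-1,\ 1-2\gamma,\ 1).
\]
Call $x$ \emph{generic} if it lies outside the ring $\mathcal R=\Z[1/(ab)]$. A
generic residual differs from every $\theta_i$ and from $\pm2$. It remains
generic after any reward in $\mathcal R$, because $\gamma$ is a unit of
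$\mathcal R$. Its \emph{cell} is
\[
 j(x)=\#\{i:\theta_i<x\}-2\ \in\{-2,\dots,2\}.
\]
Cells $\pm1$ correspond to $I_{\pm1}$, and cell $0$ to the central gap.

Given a two-letter probabilistic automaton, the \emph{reader} has the states
$Q$ and an absorbing state. At $q\in Q$, action $j\in\{-2,\dots,2\}$ declares a
cell. With $\kappa=1/13$, its outcomes are as follows.
\begin{itemize}
\item For each $i\in\{1,2,3,4\}$, with probability $2\kappa$, perform
\emph{check $i$}. If $i>j+2$, terminate with reward $\theta_i$. Otherwise
terminate with reward $2$ or $-2$ according to a fair coin.
\item With probability $4\kappa$, terminate with reward $-2$.
\item With probability $\kappa$, \emph{proceed}. If $j=\pm1$, receive $c_j$ and
move to $q'\sim P_j(q,\cdot)$. Otherwise terminate, with reward $2$ with
probability $f(q)$ and reward $-2$ with probability $1-f(q)$.
\end{itemize}

For generic $x$, put $x_0=x$ and $x_{k+1}=T_{j(x_k)}x_k$ as long as
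$j(x_k)=\pm1$. Let $n(x)\le\infty$ be the first index with $j(x_k)\ne\pm1$. If
it is finite, the word stored in $x$ is $w(x)=j(x_0)\cdots j(x_{n(x)-1})$.

\begin{proposition}[Value of the Reader]\label{prop:reader}
Let $q\in Q$ and let $x$ be generic. Then $V(q,x)=0$ for $x>2$, and $V(q,x)=1$
for $x<-2$. For $|x|<2$,
\begin{equation}\label{eq:reader}
\begin{split}
 V(q,x)={}&\tfrac12-\sum_{k=0}^{n(x)}\kappa^{k+1}j(x_k)\\
 &+\kappa^{n(x)+1}\big(\acc_q(w(x))-\tfrac12\big),
\end{split}
\end{equation}
where the last term is zero if $n(x)=\infty$.
\end{proposition}

\begin{example}[Two letters]
The residual $1/3$ is generic and visits the cells $+1,-1,0$. Its value is
\[
 \tfrac12-\tfrac1{13}+\tfrac1{13^2}
 +\tfrac1{13^3}\big(\acc_q(+1,-1)-\tfrac12\big).
\]
\end{example}

The sum in \eqref{eq:reader} is an odd function of $x$, so it cancels when the
residual has a symmetric distribution. Random rewards provide such a
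distribution, and the next result shows that they can write every finite word.
It uses the digit extraction of rational base number systems~\cite{akiyama},
and it is the only step that needs $a\ge2$.

\begin{proposition}[Density of Residuals]\label{prop:writer}
Let $x\in[-1,1]$ and let $O\subset[-1,1]$ be a nonempty open interval. Some
nonempty finite sequence of integer rewards, each of absolute value at most
$b+3$, takes the residual from $x$ into $O$.
\end{proposition}

\section{Undecidability Results}

In the following statements the discount factor and the risk level are fixed,
and the MDP is the input.

\begin{theorem}[CVaR Optimization]\label{thm:cvar}
For all rational $\gamma,\alpha\in(0,1)$, both of the following questions are
undecidable.
\begin{enumerate}
\item[(a)] Does some policy satisfy $\cvar^\pi_\alpha(G)>-2/\alpha$?
\item[(b)] Does some policy satisfy $\cvar^\pi_\alpha(G)\ge-2/\alpha$?
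\end{enumerate}
\end{theorem}

Adding a constant to all rewards replaces $-2/\alpha$ by any other rational
bound.

\begin{theorem}[Percentile Optimization]\label{thm:percentile}
Let $\gamma\in(0,1)$ be rational.
\begin{enumerate}
\item[(a)] If $1/\gamma$ is not an integer, it is undecidable whether some
policy satisfies $\Prob^\pi(G\ge0)>1/2$. This holds even for MDPs in which the
optimal probability is at least $1/2$ and $\Prob^\pi(G=0)=0$ for all $\pi$.
\item[(b)] If $1/\gamma$ is an integer, then for every rational $t$ the number
$\sup_\pi\Prob^\pi(G\ge t)$ is rational, and it can be computed together with
an optimal finite-memory policy.
\end{enumerate}
\end{theorem}

Part (b) is a standard finiteness argument, included to complete the
classification. Under the hypothesis of part (a), it also follows that one
cannot decide whether the optimal probability equals $1/2$. Nor can one decide
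whether some policy has positive value-at-risk
$\inf\{z:\Prob^\pi(G\le z)\ge1/2\}$. Negating the rewards shows that it is
undecidable whether \emph{every} policy satisfies $\Prob^\pi(G\ge0)\ge1/2$.

A planner might hope to act optimally without comparing values exactly. Call an
action at the initial state \emph{optimal} if restricting to policies that
begin with it does not lower the supremum of the criterion.

\begin{corollary}[Optimal Actions]\label{cor:action}
For any rational $\gamma,\alpha\in(0,1)$, no algorithm returns a
$\cvar_\alpha$-optimal first action for every MDP. If $1/\gamma$ is not an
integer, the same is true for the criterion $\Prob^\pi(G\ge0)$.
\end{corollary}

\section{Conclusion}

Neither CVaR nor the percentile criterion admits a general exact algorithm in
finite discounted MDPs. The residual threshold can store an arbitrarily long
word, and randomly timed margin checks make it optimal for the controller to
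follow that word. Approximation is unaffected: truncating the horizon still
computes the optimal CVaR to any prescribed accuracy.

One variant is not settled here. For the percentile criterion with
$1/\gamma\notin\Z$, our reduction does not address whether \emph{some} policy
satisfies the non-strict bound $\Prob^\pi(G\ge t)\ge p$. The target
discounted-sum problem~\cite{boker}, which involves no randomness, is also
outside its scope.

\appendices
\section{Proofs for the CVaR Criterion}

We first show that observing the automaton is of no use to the controller. The
argument is an exact penalization by a distance function, as in~\cite{clarke}.

\begin{proof}[Proof of Proposition~\ref{prop:simulation}]
\emph{A Lipschitz potential.} Define $\Phi(q,z(w))=J_q(w)$ on $\Cantor$. If $w$
and $\tilde w$ first differ in letter $k+1$, then
$|z(w)-z(\tilde w)|\ge\rho\gamma^k$, while
\[
 |J_q(w)-J_q(\tilde w)|\le\frac{2\|\ell\|_\infty\mu^k}{1-\mu}
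 \le\frac{\delta\rho}{2}\gamma^k .
\]
So $\Phi(q,\cdot)$ is $\delta/2$-Lipschitz on $\Cantor$. Extend it affinely
across each bounded gap of $\Cantor$, and by its endpoint values outside
$[-1,1]$. The extension is still $\delta/2$-Lipschitz, and
\begin{equation}\label{eq:minPhi}
 \min_{x\in\R}\Phi(q_0,x)=J^* .
\end{equation}
For each letter $j$, put
\[
 \Phi_j(q,x)=\ell(q,j)+\mu\sum_{q'}P_j(q,q')\,\Phi(q',T_jx).
\]
This function is $\delta/4$-Lipschitz in $x$, since $\mu/\gamma=1/2$. It equals
$\Phi(q,x)$ on $\Cantor\cap I_j$ by the definition of $J_q$. The endpoints of
$I_j$ belong to $\Cantor$, and $T_j$ maps the gaps of $\Cantor$ inside $I_j$
onto bounded gaps of $\Cantor$. Both functions are thus affine on each such
gap, and they agree on all of $I_j$. Their difference is $\delta$-Lipschitz, so
\begin{equation}\label{eq:penalty}
 \Phi_j(q,x)+\delta g_j(x)\ge\Phi(q,x)\qquad(x\in\R),
\end{equation}
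with equality for $x\in I_j$.

Let $H(q,x)=\alpha x+2+\Phi(q,x)$. Substituting \eqref{eq:hinge} and using
$\mu(\alpha T_jx+2)=\alpha(x-c_j)/2+\gamma$, we obtain
\begin{equation}\label{eq:sub}
\begin{split}
 &\tfrac12h_{q,j}(x)+\mu\sum_{q'}P_j(q,q')H(q',T_jx)\\
 &\qquad=\alpha x+2+\Phi_j(q,x)+\delta g_j(x)\ \ge\ H(q,x),
\end{split}
\end{equation}
again with equality for $x\in I_j$.

\emph{A bound for all policies.} In our MDP, \eqref{eq:W} reads
\[
 W(q,x)=\min_j\Big\{\tfrac12\bar h_{q,j}(x)
 +\mu\sum_{q'}P_j(q,q')W(q',T_jx)\Big\}.
\]
Let $D=\sup_{q,x}(H(q,x)-W(q,x))$. If $K$ bounds $|G|$, then
$W(q,x)\ge(x-K)^+\ge\alpha(x-K)$. Since $\Phi$ is bounded, $D$ is finite. Using
$\bar h_{q,j}\ge h_{q,j}$, $W\ge H-D$ and \eqref{eq:sub} in the displayed
equation gives $W\ge H-\mu D$. Hence $D\le\mu D$, so $D\le0$ and $W\ge H$. By
\eqref{eq:cvar} and \eqref{eq:minPhi}, every policy satisfies
\[
 \cvar^\pi_\alpha(G)\le\sup_z\Big\{z-\frac{H(q_0,z)}{\alpha}\Big\}
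 =-\frac{2+J^*}{\alpha}.
\]

\emph{Attainment.} Let $\E^w_q$ refer to the policy that plays the word $w$
from $q$ until termination, and define the bounded function
\[
 F(q,w)=\E^w_q(z(w)-G)^+-H(q,z(w)).
\]
Write $w=jw'$. Then $z(w)\in I_j\subset[-1,1]$ and $T_jz(w)=z(w')$. At
$x=z(w)$ we have $\bar h_{q,j}=h_{q,j}$, and \eqref{eq:sub} is an equality.
Conditioning on the first transition therefore gives
\[
 F(q,w)=\mu\sum_{q'}P_j(q,q')F(q',w'),
\]
so $F=0$. For an optimal word $w$, taking $z=z(w)$ in \eqref{eq:cvar} shows
that its CVaR is at least $-(2+J^*)/\alpha$.
\end{proof}

Next we construct the two families of blind problems.

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
(a) Add a zero-cost state that is absorbing under all letters, and a third
letter $\#$ that leads to it from every state. At an original state $q$, the
letter $\#$ costs $1/2-f(q)$ and the other letters cost $0$. A word without
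$\#$ has total cost $0$. A word whose first $\#$ follows the prefix $u$ has
total cost $\mu^{|u|}(1/2-\acc_{q_0}(u))$. The claim follows.

(b) Choose an integer $N\ge5/\mu$. Let $\xi_j,\zeta_j\in(0,1)$ have the
base-$N$ expansions $0.u_j$ and $0.v_j$, and let $\lambda_j=N^{-|u_j|}$ and
$\lambda'_j=N^{-|v_j|}$. Starting from $(d,p,p')=(0,1,1)$, let letter $j$ act
by
\[
 (d,p,p')\mapsto(d+\xi_jp-\zeta_jp',\ \lambda_jp,\ \lambda'_jp').
\]
Along an infinite word $w$, the coordinate $d$ converges to
\[
 d_\infty(w)=0.u_{w_1}u_{w_2}\cdots-0.v_{w_1}v_{w_2}\cdots .
\]
All digits are $1$ or $2$ and $N>5$, so $d_\infty(w)=0$ exactly when $w$ is a
solution.

Consider the row vector $y=(dp,\,dp',\,p^2,\,pp',\,p'^2)$. Letter $j$ replaces
its coordinates by
\begin{gather*}
 \lambda_j(y_1+\xi_jy_3-\zeta_jy_4),\qquad
 \lambda'_j(y_2+\xi_jy_4-\zeta_jy_5),\\
 \lambda_j^2y_3,\qquad\lambda_j\lambda'_jy_4,\qquad\lambda_j'^2y_5 .
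\end{gather*}
This is a linear map $y\mapsto yM_j$, and each entry of $M_j$ has absolute
value at most $1/N$. The same step changes $d^2$ by $y\cdot\eta_j$, where
\[
 \eta_j=(2\xi_j,\ -2\zeta_j,\ \xi_j^2,\ -2\xi_j\zeta_j,\ \zeta_j^2).
\]
If $y^{(k)}$ is the vector after $k$ letters, then $y^{(0)}=(0,0,1,1,1)$, and
telescoping gives
\[
 \sum_{k\ge0}y^{(k)}\cdot\eta_{w_{k+1}}=d_\infty(w)^2 .
\]

Take the states $(\sigma,i)\in\{\pm1\}\times\{1,\dots,5\}$ and a zero-cost
absorbing state. Under letter $j$, state $(\sigma,i)$ has cost
$\sigma\eta_j(i)$. For each nonzero entry $M_j(i,i')$, it moves to
$(\sigma\operatorname{sgn}M_j(i,i'),\,i')$ with probability $|M_j(i,i')|/\mu$.
These probabilities sum to at most $5/(N\mu)\le1$, and the remainder goes to
the absorbing state.

Start uniformly on $(+1,3)$, $(+1,4)$ and $(+1,5)$. By induction on $k$,
\[
 \Prob\big(Y_k=(+1,i)\big)-\Prob\big(Y_k=(-1,i)\big)
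 =\frac{y^{(k)}_i}{3\mu^k}.
\]
The total cost of $w$ is therefore $d_\infty(w)^2/3$. A fresh start state with
the averaged transitions and costs of these three states gives the same total
cost. Since the minimum over $w$ is attained, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvar}]
For (a), take an automaton from Fact~\ref{fact:pfa} and let $m=3$. For (b),
take an instance of Fact~\ref{fact:pcp} with $m$ pairs. Choose $L$ with
$\gamma^L<1/m$, and apply Proposition~\ref{prop:blind} with $\mu=\gamma^L/2$.
Build the MDP of Section~\ref{sec:cvar} with discount factor $\gamma^L$, and
pad it. All these steps are computable. By Proposition~\ref{prop:simulation},
some policy exceeds $-2/\alpha$ if and only if $J^*<0$, and some policy
achieves at least $-2/\alpha$ if and only if $J^*\le0$. Deciding (a) would thus
decide nonemptiness, and deciding (b) would decide the infinite Post
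correspondence problem.
\end{proof}

\section{Proofs for the Percentile Criterion and Optimal Actions}

We begin by showing that declaring the true cell is optimal in the reader.

\begin{proof}[Proof of Proposition~\ref{prop:reader}]
Nonterminal rewards have absolute value $1-\gamma$, and terminal rewards have
absolute value at most $2$. Hence $|G|\le2$, which settles the case $|x|>2$.

Let $|x|<2$. A terminal reward of $2$ then meets the threshold, and one of $-2$
does not. In check $i$, the reward $\theta_i$ succeeds with probability
$\mathbf 1\{x<\theta_i\}$, and the coin succeeds with probability $1/2$. Action
$j(x)$ takes the better option in all four checks, and uses the coin in
$j(x)+2$ of them. Action $j$ takes the worse option in exactly $|j-j(x)|$
checks, losing $1/2$ in each. The value of action $j$ in \eqref{eq:V} is
therefore
\[
 \kappa\big(6-j(x)-|j-j(x)|+C_j\big),
\]
where $C_j\in[0,1]$ is its value conditional on proceeding:
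\[
 C_j=\begin{cases}
 \sum_{q'}P_j(q,q')V(q',T_jx),&j=\pm1,\\
 f(q),&\text{otherwise.}
 \end{cases}
\]
For $j\ne j(x)$ we have $|j-j(x)|\ge1\ge C_j-C_{j(x)}$. So $j(x)$ attains the
maximum. Since $\kappa=1/13$, this gives
\[
 V(q,x)-\tfrac12=-\kappa j(x)+\kappa\big(C_{j(x)}-\tfrac12\big).
\]
If $j(x)=\pm1$, the next residual is generic and lies in $[-1,1]$, so the
identity applies again. Iterating up to $n(x)$ yields \eqref{eq:reader}. If
$n(x)=\infty$, the remainder after $k$ steps is at most $\kappa^k/2$ in
absolute value and tends to zero.
\end{proof}

Next we show that bounded integer rewards reach a dense set of residuals.

\begin{proof}[Proof of Proposition~\ref{prop:writer}]
Let $\beta=1/\gamma=b/a$, fix $y\in O$, and let $n\ge1$. The rewards
$d_{n-1},\dots,d_0$, received in this order, take $x$ to $\beta^nx-\beta z_0$,
where $z_0=\sum_{i<n}d_i\beta^i$. We choose $z_0$ first and then find its
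digits. Take $z_0\in a^{-(n-1)}\Z$ with
\[
 |z_0-(\beta^{n-1}x-\gamma y)|\le a^{-(n-1)} .
\]
Then $\gamma^{n-1}|z_0|\le3$. Moreover, $\beta^nx-\beta z_0$ is within
$\beta a^{-(n-1)}$ of $y$, so it lies in $O$ for large $n$ because $a\ge2$.

For $i=0,\dots,n-2$, suppose that $a^{n-1-i}z_i\in\Z$. Since $a$ and $b$ are
coprime, there is $d_i\in\{0,\dots,b-1\}$ such that $b$ divides the integer
$a^{n-1-i}(z_i-d_i)$. Put $z_{i+1}=\gamma(z_i-d_i)$, so that
$a^{n-2-i}z_{i+1}\in\Z$. Finally let $d_{n-1}=z_{n-1}$, which is an integer.
The relations $z_i=d_i+\beta z_{i+1}$ give $z_0=\sum_{i<n}d_i\beta^i$, and
\[
 |d_{n-1}|\le\gamma^{n-1}|z_0|+\frac{b\gamma}{1-\gamma}\le3+b .\qedhere
\]
\end{proof}

We now combine writing and reading.

\begin{proof}[Proof of Theorem~\ref{thm:percentile}]
(a) Every power of $\gamma$ has numerator at least $2$ in lowest terms, so by
padding we may assume the setting of Section~\ref{sec:percentile}. Take a
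two-letter probabilistic automaton. Add an isolated state $q_\circ$ that is
fixed by both letters and has $f(q_\circ)=1/2$. Form the reader, and add three
more states.
\begin{itemize}
\item The initial state has one action. It pays $\pm1/(ab+1)$ according to a
fair coin and moves to the writing state.
\item The writing state has one action. It pays an integer chosen uniformly
from $[-b-3,\,b+3]$. Independently, it stays or moves to the choice state
$s_*$, each with probability $1/2$.
\item The choice state $s_*$ has a copy of each action of $q_0$ and of each
action of $q_\circ$.
\end{itemize}

Start with threshold $0$. The state $s_*$ is reached almost surely, and no
decisions are made before then. Let $X$ be the residual on arrival. Iterating
\eqref{eq:V} shows that the optimal probability is $\E\,V(s_*,X)$.

The law of $X$ is symmetric about $0$. The first reward lies outside
$\mathcal R$, since $ab+1>1$ is coprime to $ab$, and all later rewards lie in
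$\mathcal R$. Hence $X$ is generic. Every policy terminates almost surely, so
for the same reason $G\ne0$ almost surely. After the first reward the residual
lies in $[-1,1]$. By Proposition~\ref{prop:writer}, $X$ belongs to each
nonempty open subinterval of $[-1,1]$ with positive probability.

For generic $x$ we have $j(-x)=-j(x)$, and $T_{-j}(-x)=-T_jx$ for $j=\pm1$. So
the sum in \eqref{eq:reader} is odd in $x$. As $\acc_{q_\circ}\equiv1/2$,
Proposition~\ref{prop:reader} gives
\[
 V(q_\circ,x)+V(q_\circ,-x)=1
\]
for every generic $x$, including $|x|>2$. Thus $\E\,V(q_\circ,X)=1/2$. The same
proposition gives
\[
 V(s_*,x)=\max\{V(q_0,x),V(q_\circ,x)\}=V(q_\circ,x)+\Delta(x),
\]
where
\[
 \Delta(x)=\kappa^{n(x)+1}\big(\acc_{q_0}(w(x))-\tfrac12\big)^+
\]
if $|x|<2$ and $n(x)<\infty$, and $\Delta(x)=0$ otherwise. Consequently,
\begin{equation}\label{eq:final}
 \sup_\pi\Prob^\pi(G\ge0)=\tfrac12+\E\,\Delta(X).
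\end{equation}

If the automaton is empty, then $\Delta=0$. Otherwise, take $w=w_1\cdots w_n$
with $\acc_{q_0}(w)>1/2$. Every generic point of the open interval
\[
 T_{w_1}^{-1}\circ\cdots\circ T_{w_n}^{-1}\big((\theta_2,\theta_3)\big)
 \subset[-1,1]
\]
stores $w$, and $X$ lies in this interval with positive probability. Hence
$\E\,\Delta(X)>0$. The value \eqref{eq:final} thus exceeds $1/2$ exactly when
the automaton is nonempty, and Fact~\ref{fact:pfa} completes the proof.

(b) Let $D$ be a common denominator of $t$ and the rewards, and let
$K=\max|r|/(1-\gamma)$. Since $1/\gamma$ is an integer, all residuals lie in
$D^{-1}\Z$. A residual above $K$ makes failure certain, and one below $-K$
makes success certain. If the residuals $x_k$ remain in $[-K,K]$ forever, then
$t-\sum_{i<k}\gamma^ir_i=\gamma^kx_k\to0$, so $G=t$. Form a finite MDP on the
pairs $(s,x)$ with $x\in D^{-1}\Z\cap[-K,K]$, with absorbing success and
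failure states for residuals outside this range. The event $G\ge t$ is exactly
the event of never entering the failure state. Its maximal probability is
rational and is computed, together with an optimal stationary policy, by linear
programming~\cite{baierkatoen}. In the original MDP, this policy uses the
residual as its finite memory.
\end{proof}

Finally, we pass from values to actions.

\begin{proof}[Proof of Corollary~\ref{cor:action}]
For $i\in\{0,1\}$, let $S_i$ be the set of Turing machines that halt on the
empty input with output $i$. No decidable set contains $S_0$ and is disjoint
from $S_1$~\cite{rogers}. Given a machine, Fact~\ref{fact:pfa} yields two
automata, of which automaton $i$ is nonempty exactly when the machine is in
$S_i$. Apply to both the reduction of Theorem~\ref{thm:cvar}(a) or of
Theorem~\ref{thm:percentile}(a), according to the criterion. Each resulting MDP
has the baseline value, respectively $-2/\alpha$ or $1/2$, if its automaton is
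empty, and a strictly larger value otherwise.

Add an initial state whose action $i$ pays $0$ and enters MDP $i$. This
multiplies all returns by $\gamma$, which scales CVaR by $\gamma$ and leaves
the event $G\ge0$ unchanged. If the machine is in $S_i$, then $i$ is the only
optimal first action. An algorithm that always returned an optimal first action
would therefore separate $S_0$ from $S_1$.
\end{proof}

\end{document}
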